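# Complete Learning by an Optimal Price-Setting Censored Newsvendor When the Frequency of Demand Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-horizon discounted problem of a Bayesian newsvendor who prices and stocks a perishable product and does not observe lost sales. Demand is additive or multiplicative, and both its level and its price sensitivity are unknown. In such problems an optimal policy can settle at a wrong price. We show that this failure disappears when demand is zero in some periods, with a probability that is also unknown. We assume that this probability has an independent prior whose density is bounded above and away from zero on an interval. We also assume compact parameter and action sets, a known noise law with bounded score, and a regular single-period problem. Then, for every prior on the demand curve and every discount factor, every optimal policy converges almost surely to the full-information price and stock. The mean squared error in period $n$ is $O(1/\log^2 n)$ and the undiscounted regret over $N$ periods is $O(N/\log^2N)$, uniformly in the prior on the demand curve. Priors that depend on $N$ attain both orders. If the probability of zero demand is known, learning can fail at every discount factor. We verify the conditions for isoelastic demand with Weibull or gamma noise.

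**Key words:** Inventory. Pricing. Bayesian Markov decision processes. Censoring. Intermittent demand. Incomplete learning. Convergence rates.

A retailer who sells a product for a long time, and who prices and orders optimally throughout, might expect to end up with the right price and the right stock. Bisi and Dada (2007) close their study of the price-setting censored newsvendor by asking about this. Do the optimal policies converge over an infinite horizon, to what limit, and how fast?

When the price is fixed, much is understood. The optimal policy for a perishable product stocks more than the myopic one (Lariviere and Porteus 1999, Ding, Puterman and Bisi 2002), and Chuang and Kim (2023) characterize the excess. Besbes, Chaneton and Moallemi (2022) show under general conditions that even the myopic policy learns the right stock. Bisi and Dada add pricing with a known price response, so that the stocking factor alone determines what is learned.

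An unknown price response brings a classical obstacle. A price that converges quickly reveals demand at one point only, and that price may be optimal under a mistaken belief about the slope. Rothschild (1974) and McLennan (1984) showed that a seller who discounts can rationally remain ignorant forever. Easley and Kiefer (1988), Kiefer and Nyarko (1989) and Aghion et al. (1991) developed the general theory; see Kaji, Kandori and Yamamoto (2026) for recent work. Myopic rules fail in the same way (Lai and Robbins 1982, Harrison, Keskin and Zeevi 2012, Keskin and Zeevi 2018). The usual remedy is a rule with forced experiments (den Boer and Zwart 2014, Keskin and Zeevi 2014, Chen, Chao and Shi 2021).

We show that one further, ordinary source of ignorance removes the obstacle. Suppose demand is intermittent, as in Croston (1972), and the retailer does not know the probability $q$ that a period has any demand. Occurrences of demand carry no information about the demand curve. They do affect the risk of unsold stock, and through it the price. Under the conditions of §1 we prove three results.

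1. For every prior on the demand curve and every discount factor, every optimal policy converges almost surely to the full-information price and stock.
2. The mean squared error is $O(1/\log^2 n)$, and no better order holds uniformly over priors.
3. If the retailer is told $q$, convergence to the right price can fail at every discount factor.

These results answer the three questions of Bisi and Dada for this model. Our noise family is narrower than theirs, but the price response is unknown.

The closest earlier results use other mechanisms. Qiang and Bayati (2016) study greedy least squares with covariates, including irrelevant ones. Their covariates vary persistently, and demand is known at an incumbent price separated from the optimum. Wang (2021) shows that recurring payoff shocks eliminate confounded social learning. Lai and Robbins (1981) show that the vanishing fluctuations of stochastic approximation suffice to estimate a slope, but their iterates are not drawn toward an uninformative point. Here the environment is stationary, uninformative prices can be attracting, and the seller looks ahead. We know of no earlier theorem that gives complete learning by discounted-optimal policies in such a setting.

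We formulate the model in §1 and bound the marginal value of information in §2. The convergence results are in §3. We examine additive and multiplicative demands in §4 and conclude in §5. All proofs are in the Appendix.

## 1 The Censored Newsvendor with Unknown Price Response

In period $n=1,2,\dots$ the newsvendor chooses a price $r_n$ and a stock $y_n$. The unit cost is $c>0$, the salvage value is $h<c$, and the shortage penalty is $p\ge0$. Demand takes one of the forms

$$D_n=\xi_n(\alpha-br_n+X_n)\quad\text{(additive)},\qquad D_n=\xi_n\,r_n^{-b}e^{\alpha+X_n}\quad\text{(multiplicative)}.$$

Given the unknown parameters $\theta=(\alpha,b)$ and $q$, all the $\xi_n$ and $X_n$ are independent. The $\xi_n$ are Bernoulli with mean $q$. The $X_n$ have a known density $f$ and survival function $\bar F$.

**Actions.** Write the action as $a=(x,w)$, where $(x,w)=(r,y)$ in the additive model and $(x,w)=(\log r,\log y)$ in the multiplicative model. Actions lie in a compact rectangle $\mathcal A$ on which $r\ge c$ and $y>0$. The stocking factor of Petruzzi and Dada (1999), on a logarithmic scale in the multiplicative case, is

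$$z=w+bx-\alpha .$$

It depends on $\theta$, so the newsvendor does not know its value $z_n$.

**Observations.** Sales reveal $\xi_n$. When $\xi_n=1$, they also reveal $U_n=(z_n-X_n)^+$ and nothing more. With respect to Lebesgue measure plus a unit mass at zero, $U_n$ has density $\ell_{z_n}$, where

$$\ell_z(u)=f(z-u)\ \ (u>0),\qquad \ell_z(0)=\bar F(z).$$

Let $\psi_z=\partial_z\log\ell_z$ be the score, and let $O_n=1\{\xi_n=1,\,U_n=0\}$ indicate a stockout.

**States.** The parameter $\theta$ lies in a compact rectangle $\Theta$, and $q$ lies in a compact interval $Q\subset(0,1)$. Both sets have nonempty interior. Under the prior, $\theta$ and $q$ are independent, and *the distribution of $\theta$ is arbitrary*. The likelihood factorizes, so they remain independent under every posterior.

Let $\mathcal F_n$ be the history before period $n$. We write $E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for moments given $\mathcal F_n$, and set

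$$\theta_n=(\alpha_n,b_n)=E_n\theta,\quad q_n=E_nq,\quad \bar z_n=E_nz_n,\quad s_n^2=\mathrm{Var}_nz_n,\quad \rho_n=\mathrm{Var}_nb .$$

**Expected Profit.** For known parameters, the expected profit of one period is

$$M(a;\theta,q)=qR(a,z)-(c-h)y,$$

where $R=E[(r-h)\min(D,y)-p(D-y)^+\mid\xi=1]$ depends on $\theta$ only through $z$. Differentiation gives

$$M_x=q(R_x+bR_z),\qquad M_w=y'(w)\big[q(r+p-h)\bar F(z)-(c-h)\big].\tag{1}$$

The Bayesian expected profit is $M_n(a)=E_nM(a;\theta,q)$.

**Optimal Policies.** Fix a discount factor $\delta\in[0,1)$. A nonrandomized policy is *optimal* if, after every history, its continuation maximizes $E_n\sum_{k\ge0}\delta^kM(a_{n+k};\theta,q)$. Let $V_n$ be the maximum. The case $\delta=0$ gives the myopic policies.

We assume Conditions C1 and C2 throughout, and Condition C3 where stated.

*Condition C1 (noise).* The density $f$ is positive and smooth on $\mathbb R$, and demand has a finite mean. The functions $(\log f)'$ and $(\log f)''$ are bounded on every half-line $(-\infty,t]$.

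*Condition C2 (single-period problem).* (i) For each $(\theta,q)\in\Theta\times Q$, the function $M(\cdot\,;\theta,q)$ has exactly one critical point $a^*(\theta,q)=(x^*,w^*)$ in $\mathcal A$. At that point the Hessian is negative definite, $M_{xw}\ne0$, and expected sales are positive. (ii) Under every distribution on $\Theta\times Q$, all maximizers of expected single-period profit are interior to $\mathcal A$.

*Condition C3 (unknown frequency).* The prior of $q$ is supported on an interval $I\subset Q$ of length $|I|>0$. It has a density whose supremum on $I$ is at most $\Gamma$ times its infimum on $I$.

The reward is bounded and continuous, the action set is compact, the hidden state is constant, and the observation law is continuous in total variation. Under these hypotheses an optimal policy exists (Feinberg, Kasyanov and Zgurovsky 2016).

The letter $C$ denotes a constant that may change from line to line. It depends only on the demand form, the costs, $f$, $\mathcal A$, $\Theta$, $Q$, $\Gamma$ and $\delta$. In particular, it depends on neither the prior of $\theta$ nor $I$.

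Moving $\theta$ in the direction $(x,1)$ rotates the demand curve about the price $x$. The first lemma says that the full-information price responds both to such a rotation and to $q$.

**Lemma 1.** *The map $a^*$ is smooth, and the following hold uniformly on $\mathcal A\times\Theta\times Q$.*

*(a) $|a-a^*|\le C|\nabla M(a)|$ and $C^{-1}|a-a^*|^2\le M(a^*)-M(a)\le C|a-a^*|^2$.*

*(b) $|x_q^*|\ge C^{-1}$ and $|S|\ge C^{-1}$, where $S=x^*_b+x^*x^*_\alpha$.*

For a process $Z$, let $\Delta Z_n=Z_{n+1}-Z_n$. For a bounded function $\phi$ of $\theta$, which may depend on $\mathcal F_n$, let $\Delta_n[\phi]=E_{n+1}\phi-E_n\phi$. We call a nonnegative adapted sequence $e_n$ an *error sequence* if

$$E_t\sum_{n=t}^Ne_n\le C\log N\qquad\text{for all }N\ge2\text{ and }t\le N .$$

Sums and constant multiples of error sequences are error sequences. So are $E_ne_{n+1}$ and $\sum_k\gamma^kE_ne_{n+k}$ for a fixed $\gamma\in[0,1)$. Like $C$, the symbol $e_n$ may change from line to line.

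**Lemma 2.** *The following hold under any policy.*

*(a) For bounded $\phi$,*

$$|\Delta_n[\phi]|\le CE_n\big(|\phi-E_n\phi|\,|z_n-\bar z_n|\big)\le Cs_n(\mathrm{Var}_n\phi)^{1/2}.$$

*If $\phi\ge0$, then $C^{-1}E_n\phi\le E_{n+1}\phi\le CE_n\phi$. Also $|\Delta q_n|\le C\,\mathrm{Var}_nq$ and $E_n|\Delta q_n|=2\,\mathrm{Var}_nq$.*

*(b) Both $s_n^2$ and $\mathrm{Var}_nq$ are error sequences.*

*(c) Fix $T\ge1$ and $n\ge2T$, and let $\bar x_n$ be the average of $x_T,\dots,x_{n-1}$. There is an $\mathcal F_n$-measurable $\hat\mu_n$ with $E_T|\alpha-b\bar x_n-\hat\mu_n|^3\le C(n^{-1}\log n)^{3/2}$.*

*(d) Under Condition C3 there is a constant $c_0>0$, depending only on $Q$ and $\Gamma$, such that $P(\mathrm{Var}_nq<c_0/n)\le C/(|I|\sqrt n)$ for $n\ge2$.*

We call period $n$ *regular* if $\mathrm{Var}_nq\ge c_0/n$.

## 2 The Marginal Value of Information

Fix an optimal policy. Let

$$W_n=E\Big[\sum_{k\ge0}\delta^kM(a_{n+k};\theta,q)\,\Big|\,\mathcal F_n,\theta,q\Big]$$

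be its continuation profit under the true parameters, so that $V_n=E_nW_n$. Let $G_n=E_nV_{n+1}-V_n$ be the expected value of one period's information. Finally, let $a_n^*=(x_n^*,w_n^*)=a^*(\theta_n,q_n)$ be the certainty-equivalent action.

**Theorem 1.** *(a) If $a_n$ is interior, then*

$$\nabla M_n(a_n)=-\delta\,E_n\big[(b,1)\,\xi_n\psi_{z_n}(U_n)\,W_{n+1}\big].\tag{2}$$

*(b) We have $G_n\ge0$, $E_t\sum_{n\ge t}G_n\le C$, and $\max M_n-M_n(a_n)\le G_n$. Moreover,*

$$|a_n-a_n^*|^2\le C(G_n+s_n^2).\tag{3}$$

*(c) There is an error sequence $e_n$ such that*

$$|x_n-x_n^*|\le C\,|\mathrm{Cov}_n(b,z_n)|+C\sum_{k\ge0}\delta^kE_n|\Delta x_{n+k}|+e_n .\tag{4}$$

Equation (2) is our counterpart of the identity of Bisi and Dada (2007, Theorem 1) for the marginal value of information. Inequality (4) is the form we need. It says that the optimal policy distorts today's price for the sake of information only to the extent that it expects prices to move soon. Neither statement requires the value function to be differentiable.

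## 3 The Convergence of Optimal Policies

Define the undiscounted regret by

$$\mathrm{Reg}_N=\sum_{n=1}^NE\big[M(a^*(\theta,q);\theta,q)-M(a_n;\theta,q)\big].$$

Expectations and almost sure statements refer to the joint law of the parameters and the observations.

**Theorem 2.** *Assume Conditions C1–C3. For every prior of $\theta$, every $\delta\in[0,1)$ and every optimal policy, the following hold.*

*(a) Almost surely, the posterior converges to the point mass at $(\theta,q)$, and $a_n\to a^*(\theta,q)$.*

*(b) For $n\ge4|I|^{-8}$,*

$$E|\theta_n-\theta|^2+E|a_n-a^*(\theta,q)|^2\le\frac{C}{\log^2n}.$$

*(c) For $N\ge2$, $\mathrm{Reg}_N\le C\big(N/\log^2N+|I|^{-8}\big)$.*

The idea is as follows. If $b$ remains uncertain, the plausible demand curves nearly cross at one price, which we call the anchor. Let $u_n$ be the signed distance of $x_n^*$ from the anchor. Each revision of $q_n$ moves $u_n$ by about $1/n$. These moves do not simply accumulate, because revisions of $b_n$ tend to return the price to the anchor. What remains is typically of order $1/n$, which is square-summable and too small to identify $b$.

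The return to the anchor is, however, a nearly fair bet. Undoing a displacement of size $1/n$ carries a chance of order $1/n$ of a large price excursion, and these chances have an infinite sum. A forward-looking seller might conceivably avoid them by waiting at the anchor while displacements cancel. Theorem 1(c) rules this out.

Two lemmas make the argument precise. The first is an occupation bound in the spirit of Tanaka's formula.

**Lemma 3.** *Let $u_n=u_t+Y_n+B_n$ for $n\ge t$, where all processes are bounded, adapted, and constant from time $N$ on. Suppose $Y$ is a martingale and $Y_t=B_t=0$. Let $d_n>0$ be nonincreasing numbers, $0<\lambda\le1$ and $0<\gamma<1$. Put*

$$J_n=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}E_n|Y_{n+k}-Y_n|.$$

*Then*

$$\lambda^2\sum_{n\ge t}d_nP\big(J_n\ge\lambda(|u_n|+d_n)\big)\le\frac9{1-\gamma}E\Big[|Y_N|+2\sum_{n\ge t}|\Delta B_n|+\sqrt{d_t|u_t|}\Big].$$

The second bounds the logarithmic time for which the posterior variance of $b$ can stay at one level.

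**Lemma 4.** *Assume Condition C3 and fix an optimal policy. Let $\sqrt N\le T<N$ and $\rho_T>0$. Let $T'$ be the first $n>T$ at which $\rho_n\notin[\rho_T/2,2\rho_T]$ or $n=N$. Then*

$$E_T\sum_{n=T}^{T'-1}\frac{1\{n\text{ is regular}\}}{n}\le C(\log N)^{1/2}\rho_T^{-1/4}.$$

The next theorem shows that the uniform rate is sharp and that uncertainty about $q$ is essential.

**Theorem 3.** *Fix $\delta\in[0,1)$.*

*(a) For every sufficiently large $N$ there is a prior with the following properties. The parameter $\theta$ takes two values, $q$ is uniform on an interval of length at least $C^{-1}/\log^2N$, and every optimal policy satisfies*

$$E|x_n-x^*(\theta,q)|^2\ge\frac{C^{-1}}{\log^2N}\quad(n\le N),\qquad \mathrm{Reg}_N\ge\frac{C^{-1}N}{\log^2N}.$$

*(b) Suppose instead that $q\in Q$ is known. There are two points of $\Theta$ with the following property. For every prior whose support is these two points, and every optimal policy, under one of the two points the price converges almost surely to a nonoptimal value.*

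In part (a), $|I|^{-8}$ is at most a constant times a power of $\log N$. The lower bound therefore matches Theorem 2(c). Part (b) is the phenomenon of McLennan (1984) and Harrison, Keskin and Zeevi (2012), transferred to our model. We include it for contrast: with the same prior on $\theta$, a newsvendor who must also learn $q$ reaches the right price almost surely.

## 4 The Additive and Multiplicative Cases

### 4.1 The Additive Model

As usual, additive demand is allowed to be negative. Condition C1 holds for logistic noise. Equation (1) gives

$$M_{xw}=q\big[\bar F(z)-b(r+p-h)f(z)\big].$$

Thus $M_{xw}\neq0$ means that $b(r+p-h)f(z)/\bar F(z)\ne1$ at the optimum. For $p=h=0$, this quantity is the lost-sales rate elasticity of Kocabıyıkoğlu and Popescu (2011). If Condition C2 holds for a single parameter value, then by continuity it holds on a small rectangle around that value.

### 4.2 The Multiplicative Model

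Here Condition C2 follows from a standard hazard rate assumption, with no restriction on the width of the parameter ranges.

**Proposition 1.** *Suppose Condition C1 holds, $f/\bar F$ is strictly increasing, $h\ge0$, and $b>1$ on $\Theta$. Then Condition C2 holds on the action set $c\le r\le r_{\max}$, $y_{\min}\le y\le y_{\max}$, provided that $r_{\max}$ is large enough and, given $r_{\max}$, that $y_{\min}$ is small enough and $y_{\max}$ is large enough.*

**Example 1.** If $e^X$ is Weibull with shape $k$, then $(\log f)'(t)=k-ke^{kt}$. If $e^X$ is gamma with shape $k$, then $(\log f)'(t)=k-e^t$. In both cases Condition C1 holds and $f$ is strictly log-concave, so its hazard rate is strictly increasing. Theorems 2 and 3 therefore apply to isoelastic Weibull or gamma demand with unknown scale and elasticity.

## 5 Conclusion

Under Conditions C1–C3, the optimal prices and stocks of a discounting censored newsvendor converge to their full-information values, whatever the prior on the demand curve. The worst-case error is of order $1/\log n$. Learning is thus complete but can be very slow, and a retailer who cares about undiscounted profit still gains from rules that force experiments.

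The results have several limits. The shape of the noise is known, and Condition C1 excludes normal and lognormal noise. The proof uses the prior independence of $q$ and $\theta$. The lower bound uses priors that vary with $N$, so a fixed prior may give faster convergence. We have also not treated inventory that must be carried from one period to the next.

## Appendix

**Proof of Lemma 1.** By Condition C2(ii) the maximizer is interior, so it is the unique critical point. The implicit function theorem gives smoothness. Part (a) follows from Taylor's theorem near $a^*$ and from compactness away from it.

For (b), note that $R_x$ is $r'(x)$ times the expected sales given $\xi=1$. Hence $R_x>0$ at $a^*$, and (1) gives $R_z\neq0$ there. Moving $\theta$ in the direction $(x^*,1)$ leaves $z$ unchanged at $a^*$ and changes $\nabla M$ at the rate $(qR_z,0)$. Increasing $q$ changes $\nabla M$ at the rate $(0,(c-h)y'/q)$. If $\mathsf H$ is the Hessian, then

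$$S=-(\mathsf H^{-1})_{11}\,qR_z,\qquad x_q^*=-(\mathsf H^{-1})_{12}\,(c-h)y'/q .$$

Both are nonzero by Condition C2(i), and compactness makes the bounds uniform. ∎

**Proof of Lemma 2.** The stocking factor ranges over a compact interval. On that interval $f\ge C^{-1}$, and Condition C1 gives $|\psi_z(u)|+|\partial_z\psi_z(u)|\le C$ for all $u$.

(a) If $\xi_n=0$, the posterior of $\theta$ does not change. If $\xi_n=1$, it is multiplied by a likelihood ratio $\Lambda(z_n)$ that lies in $[C^{-1},C]$ and is $C$-Lipschitz in $z_n$. With the observation held fixed, $\Delta_n[\phi]$ is the integral of $(\phi-E_n\phi)(\Lambda(z_n)-\Lambda(\bar z_n))$ against the old posterior. This proves the claims about $\phi$. Next, $\Delta q_n$ equals $\mathrm{Var}_nq/q_n$ when $\xi_n=1$ and $-\mathrm{Var}_nq/(1-q_n)$ when $\xi_n=0$. This proves the claims about $q$.

(b) We use the covering argument of Yang and Barron (1999). Condition on $\mathcal F_t$ and $q$. Let $\mathcal I$ be the mutual information between $\theta$ and the observations of periods $t,\dots,N$.

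Take a grid in $\Theta$ with mesh $1/N$ and $O(N^2)$ points. On every sample path, the likelihood of the grid point nearest to $\theta$ is at least $C^{-1}$ times that of $\theta$. Comparison with the uniform mixture over the grid gives $\mathcal I\le\log(CN^2)$.

In the other direction, apply the chain rule, and then Pinsker's inequality to each $O_n$. This gives

$$\mathcal I\ge2q^2\sum_nE\,\mathrm{Var}_n\bar F(z_n)\ge C^{-1}\sum_nEs_n^2 .\tag{5}$$

Averaging over $q$ proves the claim for $s_n^2$. For $q$, comparison with the sample mean gives $E_t\mathrm{Var}_nq\le1/(4(n-t))$ when $n>t$.

(c) We use the standard Hellinger bound for maximum likelihood (see Zhang 2006). Condition on $\mathcal F_T$, $\theta$ and $q$. Let $\Lambda(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ over periods $T,\dots,n-1$, and put

$$\Sigma(\theta')=\sum_{k=T}^{n-1}\big(z_k(\theta')-z_k(\theta)\big)^2 .$$

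The stockout probabilities at $z$ and $z'$ differ by at least $C^{-1}|z-z'|$. The one-period Hellinger affinity is therefore at most $\exp(-|z-z'|^2/C)$, and so $E[\Lambda(\theta')^{1/2}e^{\Sigma(\theta')/C}]\le1$.

Let $\hat\theta=(\hat\alpha,\hat b)$ maximize the likelihood over a grid of mesh $1/n$. Then $\Lambda(\hat\theta)\ge C^{-1}$, and summing over the grid gives $Ee^{\Sigma(\hat\theta)/C}\le Cn^2$. Hence $E\,\Sigma(\hat\theta)^{3/2}\le C(\log n)^{3/2}$. Put $\hat\mu_n=\hat\alpha-\hat b\bar x_n$. By convexity, $(n-T)(\alpha-b\bar x_n-\hat\mu_n)^2\le\Sigma(\hat\theta)$, which proves (c).

(d) We may assume $|I|\ge n^{-1/2}$. Let $\hat q$ be the mean of $\xi_1,\dots,\xi_{n-1}$. Integrating Hoeffding's inequality over the prior gives $P(\hat q\notin I)\le C/(|I|\sqrt n)$.

Suppose $\hat q\in I$. The log-likelihood of $q$ is maximal at $\hat q$, and its second derivative on $Q$ is at least $-Cn$. It is therefore within $C$ of its maximum on a subinterval of $I$ of length $n^{-1/2}$. Thus the posterior density is at most $C\sqrt n$. A density bounded by $K$ has variance at least $1/(12K^2)$, which completes the proof. ∎

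**Proof of Theorem 1.** (a) Replace $a_n$ by a nearby action $a$, and keep the map from $(\xi_n,U_n)$ to continuation policies. Regard $W_{n+1}$ as a function $W(\theta,q;\xi,u)$. The modified policy earns

$$M_n(a)+\delta E_n\Big[(1-q)W(\theta,q;0)+q\int W(\theta,q;1,u)\,\ell_{w+bx-\alpha}(u)\,du\Big],$$

where the integral includes the atom at zero. This expression is maximal at $a_n$. Since $W$ and $\psi$ are bounded, we may differentiate under the integral, which gives (2).

(b) The continuation policy of period $n$ can be started afresh in period $n+1$. Hence

$$E_{n+1}(W_{n+1}-W_n)\ge0,\qquad E_n(W_{n+1}-W_n)=G_n .\tag{6}$$

So $V_n$ is a bounded submartingale, and $E_t\sum_{n\ge t}G_n\le C$. Repeating one action forever shows that $(1-\delta)V_n\ge\max M_n$. Since $V_n=M_n(a_n)+\delta E_nV_{n+1}$, we obtain $\max M_n-M_n(a_n)\le\delta G_n$.

By Condition C2(ii) and compactness of the set of beliefs, there is $\epsilon_0>0$ such that $a_n$ is at distance at least $\epsilon_0$ from the boundary whenever $G_n<\epsilon_0$. In that case, a short step along the gradient raises $M_n$ by at least $C^{-1}|\nabla M_n(a_n)|^2$. Therefore

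$$|\nabla M_n(a_n)|^2\le CG_n .\tag{7}$$

This also holds when $G_n\ge\epsilon_0$, because the gradient is bounded.

Expanding (1) around $\bar z_n$ gives

$$\begin{aligned}\partial_wM_n(a_n)&=M_w(a_n;\theta_n,q_n)+O(s_n^2),\\ \partial_xM_n(a_n)&=M_x(a_n;\theta_n,q_n)+O\big(s_n^2+|\mathrm{Cov}_n(b,z_n)|\big).\end{aligned}\tag{8}$$

By Lemma 1(a),

$$|a_n-a_n^*|\le C\big(|\nabla M_n(a_n)|+s_n^2+|\mathrm{Cov}_n(b,z_n)|\big).\tag{9}$$

Since $|\mathrm{Cov}_n(b,z_n)|\le Cs_n$, inequalities (7) and (9) prove (3).

(c) Lemma 2(a) gives $|\Delta a_n^*|\le C(s_n+\mathrm{Var}_nq)$. Together with (3), this shows that $E_n|\Delta a_n|^2$ is an error sequence.

Put $\widetilde W_n=M(a_n;\theta,q)/(1-\delta)$. Since $M$ is Lipschitz in $a$, each of $|W_n-\widetilde W_n|$ and $|W_{n+1}-\widetilde W_n|$ is at most a conditional expectation of $C\sum_k\delta^k|\Delta a_{n+k}|$. By Jensen's inequality,

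$$E_n|W_{n+1}-\widetilde W_n|\le C\sum_k\delta^kE_n|\Delta a_{n+k}|,\qquad E_n(W_{n+1}-W_n)^2\le e_n .\tag{10}$$

Suppose $a_n$ is interior. The score has mean zero given $(\mathcal F_n,\theta,q)$, so in (2) we may subtract either $\widetilde W_n$ or $W_n$ from $W_{n+1}$. Subtracting $\widetilde W_n$ in the first coordinate gives

$$|\partial_xM_n(a_n)|\le C\sum_k\delta^kE_n|\Delta a_{n+k}|+CG_n .\tag{11}$$

In the second coordinate, subtract $W_n$ and write $\psi_{z_n}=\psi_{\bar z_n}+O(|z_n-\bar z_n|)$. The variable $\xi_n\psi_{\bar z_n}(U_n)$ is bounded and $\mathcal F_{n+1}$-measurable, so by (6) it contributes at most $CG_n$. The remainder contributes at most $Cs_n^2+CE_n(W_{n+1}-W_n)^2$. Hence

$$|\partial_wM_n(a_n)|\le e_n .\tag{12}$$

If $a_n$ is on the boundary, then $G_n\ge\epsilon_0$, so (11) and (12) hold as well.

It remains to bound movements of $w$ by movements of $x$. From (1), (8) and (12),

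$$\Big|\bar F(\bar z_n)-\frac{c-h}{q_n(r_n+p-h)}\Big|\le e_n .$$

Therefore $|\Delta\bar z_n|\le C(|\Delta x_n|+|\Delta q_n|)+e_n+e_{n+1}$. On the other hand,

$$\Delta\bar z_n=\Delta w_n+b_{n+1}\Delta x_n+\Delta_n[z_n],\qquad |\Delta_n[z_n]|\le Cs_n^2 .$$

It follows that $E_n|\Delta a_n|\le CE_n|\Delta x_n|+e_n$. Substituting this in (11), and then using (9) and (12), proves (4). ∎

**Proof of Lemma 3.** Let $\Phi_n(u)=|u|-d_n\log(1+|u|/d_n)$. This function is convex, 1-Lipschitz, and nondecreasing in $n$. It satisfies

$$\Phi_n''(u)=\frac{d_n}{(d_n+|u|)^2},\qquad |u|-\sqrt{d_n|u|}\le\Phi_n(u)\le|u| .$$

Put $\Xi_n=\Phi_n(u_n)+\sum_{t\le j<n}|\Delta B_j|$. For $k\ge1$,

$$E_n\Xi_{n+k}-\Xi_n\ge E_n\Phi_n(u_n+Y_{n+k}-Y_n)-\Phi_n(u_n)\ge0 .\tag{13}$$

Given $\mathcal F_n$, let $Z$ have the mixture law of the variables $Y_{n+k}-Y_n$, with weights $(1-\gamma)\gamma^{k-1}$. Then $EZ=0$ and $E|Z|=J_n$. Taylor's formula gives

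$$E\Phi_n(u_n+Z)-\Phi_n(u_n)=\tfrac12\int\Phi_n''(u_n+s)\big(E|Z-s|-|s|\big)\,ds .$$

The last factor is at least $(J_n-2|s|)^+$. Put $A=|u_n|+d_n$ and suppose $J_n\ge\lambda A$. For $|s|\le\lambda A/2$ we have $\Phi_n''(u_n+s)\ge4d_n/(9A^2)$, so the right side is at least $\lambda^2d_n/9$.

Now average (13) over $k$, take expectations, and sum over $n$. Since $E\Xi_n$ is nondecreasing,

$$\sum_{n\ge t}E(\Xi_{n+k}-\Xi_n)\le k\lim_{j\to\infty}E(\Xi_j-\Xi_t)\le k\,E\Big[|Y_N|+2\sum_n|\Delta B_n|+\sqrt{d_t|u_t|}\Big].$$

The mean of $k$ under the weights is $1/(1-\gamma)$, which proves the lemma. ∎

**Proof of Lemma 4.** Condition on $\mathcal F_T$, and write $\rho=\rho_T$ and $L=\log N$. The sum is at most $1+L$, and $\rho\le C$. We may therefore assume that $\rho\ge L^{-2}$ and that $N$ exceeds any fixed constant. We may also assume $2T<N$, since the periods $T,\dots,2T-1$ contribute at most 1. We write $\tilde O(Z)$ for a quantity bounded in absolute value by $CL^jZ$, with $j$ an absolute constant.

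*Step 1: Localization.* For $n\ge2T$, let $\omega_n^3=E_n|\alpha-b\bar x_n-\hat\mu_n|^3$. Lemma 2(c) gives $\sum_{n\ge2T}E\omega_n^3\le CN^{-1/6}$.

Let $\tau$ be the first $n\ge2T$ at which $n\ge T'$ or $\omega_n>N^{-1/36}$. Then $P(\tau<T')\le CN^{-1/12}$, so the periods in $[\tau,T')$ contribute at most $C$ in expectation. It suffices to treat $2T\le n<\tau$, and we assume this range below. In it, both $\rho_n$ and $\rho_{n+1}$ are within a constant factor of $\rho$, by Lemma 2(a).

Regress $\alpha$ on $b$ under the posterior of period $n$:

$$\beta=b-b_n,\qquad\chi_n=\mathrm{Cov}_n(\alpha,b)/\rho_n,\qquad\nu=\alpha-\alpha_n-\chi_n\beta .$$

Put $\sigma_n^2=E_n\nu^2$, $\kappa_n=E_n[\beta\nu^2]$ and $v_n=x_n-\chi_n$. Then $E_n\beta=E_n\nu=E_n[\beta\nu]=0$, and

$$z_n-\bar z_n=v_n\beta-\nu,\qquad s_n^2=\rho_nv_n^2+\sigma_n^2 .\tag{14}$$

Thus $\sigma_n\le s_n$ and $v_n=\tilde O(s_n)$. The variable $\nu$ is also the residual from regressing $\alpha-b\bar x_n-\hat\mu_n$ on $b$. Hence $\sigma_n\le\omega_n\le N^{-1/36}$ and $E_n|\nu|^3=\tilde O(\omega_n^3)$.

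We collect remainders in $\zeta_n=\sigma_n(s_n^2+\mathrm{Var}_nq)+\omega_n^3$. By Lemma 2(b),

$$E\sum_{2T\le n<\tau}\zeta_n=\tilde O(N^{-1/36}).\tag{15}$$

*Step 2: The anchor.* We have the exact formula

$$\Delta\chi_n=\big(\Delta_n[\beta\nu]-\Delta_n[\beta]\,\Delta_n[\nu]\big)/\rho_{n+1}.$$

By Lemma 2(a), $\Delta_n[\nu]$ and $\Delta_n[\beta\nu]$ are $O(\sigma_ns_n)$, while $\Delta_n[\beta]$ and $\Delta\rho_n$ are $O(s_n)$. Therefore

$$\Delta\chi_n=\Delta_n[\beta\nu]/\rho_n+\tilde O(\zeta_n),\qquad\rho|\Delta\chi_n|\le C\sigma_ns_n .\tag{16}$$

In period $n+1$, the variables $\beta$ and $\nu$ become $\beta'=\beta-\Delta_n[\beta]$ and $\nu'=\nu-\Delta_n[\nu]-\beta'\Delta\chi_n$. So $\nu'-\nu=\tilde O(\sigma_ns_n)$ uniformly in $\theta$. Since $E_{n+1}\nu^2\le C\sigma_n^2$, we get

$$\Delta\kappa_n=\Delta_n[\beta\nu^2]+\tilde O(\sigma_n^2s_n).$$

By Lemma 2(a) and (14),

$$|\Delta_n[\beta\nu^2]|\le CE_n\big[(\nu^2+\sigma_n^2)\,|v_n\beta-\nu|\big]=\tilde O(\sigma_n^2s_n+\omega_n^3).$$

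Hence $\Delta\kappa_n=\tilde O(\zeta_n)$.

Put $S_n=S(\theta_n,q_n)$ and $o_n=-\kappa_n/(S_n\rho_n^2)$. The anchor is $\chi_n+o_n$. We have $|\kappa_n|\le C\sigma_n^2$, and the increment of $1/(S_n\rho_n^2)$ is $\tilde O(s_n+\mathrm{Var}_nq)$. Therefore

$$|o_n|\le C\sigma_n^2/\rho^2,\qquad\Delta o_n=\tilde O(\zeta_n).\tag{17}$$

Measure the certainty-equivalent price and the actual price from the anchor:

$$u_n=x_n^*-\chi_n-o_n,\qquad\tilde v_n=x_n-\chi_n-o_n .$$

*Step 3: The martingale part of $u$.* With derivatives of $x^*$ evaluated at $(\theta_n,q_n)$, define

$$H=x_\alpha^*\alpha+x_b^*b-\beta\nu/\rho_n,\qquad\Delta Y_n=\Delta_n[H]+x_q^*\Delta q_n,\qquad\Delta B_n=\Delta u_n-\Delta Y_n .$$

Start $Y$ and $B$ at zero at time $2T$, and stop $u$, $Y$ and $B$ at $\tau$. On the event $\tau=2T$, set all three to zero. Then $Y$ is a martingale. Taylor's theorem, (16) and (17) give

$$|\Delta B_n|+|\Delta Y_n|^2\le C\big(|\Delta\theta_n|^2+|\Delta q_n|^2\big)+\tilde O(\zeta_n).$$

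On the event $\tau>2T$,

$$E_{2T}\sum_{n\ge2T}|\Delta\theta_n|^2\le\mathrm{Var}_{2T}\alpha+\rho_{2T}\le C(\rho+\omega_{2T}^2)\le C\rho .$$

Also $E\sum_{n\ge2T}|\Delta q_n|^2\le E\,\mathrm{Var}_{2T}q\le1/(4T)$. With (15), these bounds give

$$E\sum_n|\Delta B_n|\le C\rho,\qquad EY_N^2\le C\rho .\tag{18}$$

*Step 4: Two lower bounds on the increments of $Y$.* Given $\mathcal F_n$, the indicator $\xi_n$ is independent of $\theta$. Hence $E_n[\Delta Y_n\mid\xi_n]=x_q^*\Delta q_n$. Jensen's inequality and Lemmas 1(b) and 2(a) give

$$E_n|\Delta Y_n|\ge|x_q^*|\,E_n|\Delta q_n|\ge C^{-1}\mathrm{Var}_nq .\tag{19}$$

It follows that $E_n|\Delta_n[H]|\le2E_n|\Delta Y_n|$. Testing against the stockout indicator, we obtain

$$q_n\big|\mathrm{Cov}_n(H,\bar F(z_n))\big|=\big|E_n(\Delta_n[H]\,O_n)\big|\le2E_n|\Delta Y_n| .\tag{20}$$

To evaluate this covariance, write

$$H-E_nH=S_n\beta-\beta\nu/\rho_n+x_\alpha^*\big[(x_n-x_n^*)\beta-(z_n-\bar z_n)\big].$$

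The bracket contributes $O(|x_n-x_n^*|s_n+s_n^2)$, which is at most $e_n$ by (3). For the other two terms, expand $\bar F$ around $\bar z_n$ and use (14):

$$\begin{aligned}\mathrm{Cov}_n\big(S_n\beta,\bar F(z_n)\big)&=-f(\bar z_n)S_n\rho_nv_n+O(s_n^2),\\ \mathrm{Cov}_n\big(-\beta\nu/\rho_n,\bar F(z_n)\big)&=-f(\bar z_n)\kappa_n/\rho_n+\tilde O\big(\sigma_n|v_n|+\sigma_nv_n^2+\omega_n^3\big).\end{aligned}$$

By the choice of $o_n$, the two main terms add up to $-f(\bar z_n)S_n\rho_n\tilde v_n$. By (17), the last remainder is $\tilde O(N^{-1/36}|\tilde v_n|)+\tilde O(\zeta_n)$. For large $N$, its first part is at most half the size of the main term. Thus (20) yields

$$\rho|\tilde v_n|\le CE_n|\Delta Y_n|+e_n+\tilde O(\zeta_n).\tag{21}$$

*Step 5: Use of optimality.* We have $u_n=\tilde v_n-(x_n-x_n^*)$. By (17),

$$|\mathrm{Cov}_n(b,z_n)|=\rho_n|v_n|\le C|\tilde v_n|+Cs_n^2/\rho .$$

If $2T\le j$ and $j+1<\tau$, then (16) and (17) give

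$$\rho|\Delta x_j|\le\rho|\tilde v_j|+\rho|\tilde v_{j+1}|+Cs_j^2+\tilde O(\zeta_j).$$

If $j+1\ge\tau$, we use $|\Delta x_j|\le C$.

Multiply (4) by $\rho$ and insert these bounds and (21). With $\gamma=(1+\delta)/2$, we obtain

$$\rho|u_n|\le C\sum_{k\ge0}\gamma^kE_n|\Delta Y_{n+k}|+\hat e_n,$$

where

$$\hat e_n=\sum_{k\ge0}\gamma^kE_n\Big[e_{n+k}+\tilde O(\zeta_{n+k})1\{n+k<\tau\}+C\,1\{n+k+1\ge\tau\}\Big].$$

For each $k$, the last indicator is nonzero for at most $k+1$ periods $n<\tau$. Together with (15), this shows that $E\sum_{2T\le n<\tau}\hat e_n\le CL$.

Since $Y$ is a martingale, $E_n|Y_{n+k}-Y_n|$ is nondecreasing in $k$. In particular, $E_n|\Delta Y_{n+k}|\le2E_n|Y_{n+k+1}-Y_n|$. With $J_n$ as in Lemma 3, and using (19),

$$\rho|u_n|\le CJ_n+\hat e_n,\qquad J_n\ge C^{-1}\mathrm{Var}_nq .\tag{22}$$

*Step 6: Counting periods.* Let $K=(L^2\rho)^{1/4}\ge1$ and $d_n=K/(n\rho)$. The periods with $\hat e_n>K/n$ contribute at most $CL/K$ to the expected sum.

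In every other regular period, (22) gives $\rho(|u_n|+d_n)\le CKJ_n$. Apply Lemma 3 with $t=2T$ and $\lambda=\rho/(CK)\le1$. Its right side is at most $C\sqrt\rho$, by (18) and because $d_{2T}|u_{2T}|=\tilde O(N^{-1/2})$. Since $\lambda^2d_n=\rho/(C^2Kn)$, these periods contribute at most $CK/\sqrt\rho$.

Both $L/K$ and $K/\sqrt\rho$ equal $L^{1/2}\rho^{-1/4}$, which proves the lemma. ∎

**Proof of Theorem 2.** Put $\bar\rho_n=E\rho_n$. This sequence is nonincreasing, because $\rho_n$ is a supermartingale. We first show that

$$\bar\rho_N\le C/\log^2N\qquad\text{for }N\ge\max(2,|I|^{-8}).\tag{23}$$

We may assume that $N$ is large and $\rho_1>0$. Then every $\rho_n$ is positive, by Lemma 2(a).

Let $L=\log N$ and $\sqrt N\le m<N$. Set $T_0=m$. While $T_i<N$, let $T_{i+1}$ be the exit time of Lemma 4 started at $T_i$. That lemma gives

$$E\sum_{n=m}^{N-1}\frac{\rho_n1\{n\text{ is regular}\}}n\le CL^{1/2}\,E\sum_{i:\,T_i<N}\rho_{T_i}^{3/4}.\tag{24}$$

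For $t>0$ and $t'\geq 0$, strict concavity and scaling give

$$t'^{\,3/4}\le t^{3/4}+\tfrac34t^{-1/4}(t'-t)-C^{-1}t^{3/4}\,1\{t'\notin[t/2,2t]\}.$$

Apply this to $\rho_{T_i}$ and $\rho_{T_{i+1}}$, use optional stopping, and sum over $i$. The result is

$$E\sum_i\rho_{T_i}^{3/4}\,1\{T_{i+1}<N\}\le CE\rho_m^{3/4}.$$

Since $\rho_{T_{i+1}}\le C\rho_{T_i}$, the right side of (24) is at most $CL^{1/2}\bar\rho_m^{3/4}$. By Lemma 2(d), each period $n\ge\sqrt N$ fails to be regular with probability at most $CN^{-1/8}$. Therefore

$$\bar\rho_{m'}\log(m'/m)\le CL^{1/2}\bar\rho_m^{3/4}+C/L\qquad(m<m'\le N).\tag{25}$$

Define $Z(t)=L^2\bar\rho_{\lceil N^t\rceil}$ for $t\in[1/2,1]$. By (25) there is a constant $C_0$ such that

$$(t'-t)Z(t')\le C_0Z(t)^{3/4}$$

whenever $Z(t)\ge1$ and $t+2/L\le t'\le1$.

Suppose $Z(1)\ge Z_0$, where $Z_0\geq1$ is a large constant. Set $t_0=1/2$ and $t_{j+1}=t_j+2C_0Z(t_j)^{-1/4}$. For large $N$ each step exceeds $2/L$, because $Z\le CL^2$. So $Z$ is at least halved at each step that stays in $[1/2,1]$. If $t_j\le1$, then $Z(t_i)\ge2^{j-i}Z_0$ for $i\le j$, and hence

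$$t_{j+1}\le\tfrac12+2C_0Z_0^{-1/4}\sum_{i\ge0}2^{-i/4}\le1 .$$

The halving thus continues forever, which contradicts $Z\ge Z_0$. This proves (23).

(b) Since $\alpha=w_k+bx_k-z_k$, we have $\mathrm{Var}_k\alpha\le C(\rho_k+s_k^2)$. Average this over $n/2\le k\le n$. Then (23), Lemma 2(b) and the monotonicity of $E\,\mathrm{Var}_k\alpha$ give $E|\theta_n-\theta|^2\le C/\log^2n$. Also $E|q_n-q|^2\le1/(4(n-1))$.

Let $M^*=M(a^*(\theta,q);\theta,q)$. Comparing with the action $a_n^*$ and using Lemma 1 gives $E[M^*-\max M_n]\le C/\log^2n$. Moreover,

$$\max M_n\le(1-\delta)V_n,\qquad(1-\delta)V_{n+1}\le E_{n+1}M^*,$$

so $EG_n\le C/\log^2n$. Theorem 1(b) now yields

$$E[M^*-M(a_n;\theta,q)]\le C/\log^2n .\tag{26}$$

Lemma 1(a) turns this into the bound on $a_n$.

(c) Sum (26), bounding the loss in each period $n<4|I|^{-8}$ by $C$.

(a) The martingale $(\theta_n,q_n)$ converges almost surely, and by the preceding bounds its limit is $(\theta,q)$. The posterior variances are nonnegative supermartingales whose means tend to zero, so they tend to zero almost surely. Hence $s_n\to0$. Also $G_n\to0$, because $\sum G_n<\infty$ almost surely. Inequality (3) then gives $a_n\to a^*(\theta,q)$. ∎

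**Proof of Theorem 3.** Fix an interior point $\theta^\circ$ of $\Theta$. Let $q^\circ$ be an interior point of $Q$ in part (a), and the known value of $q$ in part (b). Put $\chi=x^*(\theta^\circ,q^\circ)$, and let

$$\theta=\theta^\circ+t(\chi,1),\qquad t\in\{-\epsilon,\epsilon\},$$

where $\epsilon>0$ is small. The two demand laws coincide at the price $\chi$.

Write $t_n=E_nt$, $u_n=x_n^*-\chi$ and $v_n=x_n-\chi$. Then $s_n^2=v_n^2\,\mathrm{Var}_nt\le\epsilon^2v_n^2$. Let $\eta_n$ be a nonincreasing deterministic upper bound on $\mathrm{Var}_nq$. Lemma 2(a) gives

$$|\Delta t_n|\le C\epsilon^2|v_n|,\qquad|\Delta q_n|\le C\eta_n .\tag{27}$$

We first show that, for small $\epsilon$, every optimal policy satisfies

$$|v_n|\le C(|u_n|+\eta_n).\tag{28}$$

Let $M_n^\circ=\max_wM_n(\chi,w)$. It depends only on $q_n$, whose evolution is unaffected by the actions. Charging $\chi$ forever therefore earns $\sum_k\delta^kE_nM_{n+k}^\circ$. By Taylor's theorem and Lemma 1(a),

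$$\begin{aligned}M_n(a_n)&\le M(a_n^*;\theta_n,q_n)-C^{-1}(v_n-u_n)^2+C\epsilon^2v_n^2,\\ M(a_n^*;\theta_n,q_n)&\le M((\chi,w_n^*);\theta_n,q_n)+Cu_n^2\le M_n^\circ+Cu_n^2 .\end{aligned}$$

For small $\epsilon$, these give $M_n(a_n)-M_n^\circ\le Cu_n^2-C^{-1}v_n^2$. Optimality then implies

$$\mathcal S:=\sum_k\delta^kE_nv_{n+k}^2\le C\sum_k\delta^kE_nu_{n+k}^2 .$$

Now $u_n$ is a Lipschitz function of the martingale $(t_n,q_n)$. By (27),

$$E_nu_{n+k}^2\le2u_n^2+C\sum_{j<k}\big(\epsilon^4E_nv_{n+j}^2+\eta_n^2\big).$$

Hence $\mathcal S\le C(u_n^2+\eta_n^2+\epsilon^4\mathcal S)$. For small $\epsilon$ this proves (28), since $v_n^2\le\mathcal S$.

(a) Let the two values of $t$ be equally likely. Let $q$ be uniform on the interval of length $\epsilon^2$ centered at $q^\circ$. Then $u_1=0$.

A density $e^{-\varphi}$ on an interval with $\varphi''\ge k>0$ has variance at most $1/k$ (Brascamp and Lieb 1976). The posterior of $q$ has this form with $k=n-1$. We may therefore take $\eta_1=\epsilon^4$ and $\eta_n=\min\{\epsilon^4,1/(n-1)\}$ for $n\ge2$.

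Put $d_n=\eta_n/\epsilon^2$ and $\Psi_n(u)=(u^2+d_n^2)^{1/2}$. Then $\Psi_n$ is nonincreasing in $n$, $|\Psi_n'|\le1$, and $\Psi_n''=d_n^2/\Psi_n^3$. By (27) and (28),

$$|\Delta u_n|\le C\epsilon^2\Psi_n(u_n)\le\tfrac12\Psi_n(u_n).$$

Taylor's theorem gives

$$E_n\Psi_{n+1}(u_{n+1})-\Psi_n(u_n)\le|E_n\Delta u_n|+C\epsilon^4d_n .$$

Since $x^*$ is smooth, $|E_n\Delta u_n|\le CE_n(|\Delta t_n|^2+|\Delta q_n|^2)$. The expected sum of these terms is at most $C\epsilon^2$. Also $\Psi_1(u_1)=\epsilon^2$ and $\epsilon^4d_n=\epsilon^2\eta_n$. Summing and using (28), we obtain

$$E|x_n-\chi|\le C\epsilon^2\log N\qquad(n\le N).$$

Lemma 1(b) gives $|x^*(\theta,q)-\chi|\ge C^{-1}\epsilon$ for small $\epsilon$. Choose $\epsilon=c_1/\log N$ with a sufficiently small constant $c_1$. Then $E|x_n-x^*(\theta,q)|\ge C^{-1}/\log N$ for every $n\le N$. Jensen's inequality and Lemma 1(a) complete the proof of (a).

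(b) Here $\eta_n=0$ and $|u_n|\le C|t_n|$. By (27) and (28), $|\Delta t_n|\le|t_n|/2$ for small $\epsilon$. So $t_n$ never changes sign.

Suppose $t_1\ge0$; the other case is symmetric. Then $t_n$ converges to a limit $t_\infty\ge0$. On the event $t=-\epsilon$ we have $t_\infty<\epsilon$ almost surely, because the limiting posterior probability of the true point is positive. On that event, $\mathrm{Var}_nt=\epsilon^2-t_n^2$ has a positive limit.

The mutual information in (5) is now at most $\log2$, so $\sum_nv_n^2\,\mathrm{Var}_nt<\infty$ almost surely. Hence $x_n\to\chi$ almost surely on the event $t=-\epsilon$. By Lemma 1(b), $\chi$ is not the optimal price there. ∎

**Proof of Proposition 1.** Let $\mu=Ee^X$, and define

$$m(z)=\int_{-\infty}^ze^{s-z}\bar F(s)\,ds,\qquad j(z)=\int_{-\infty}^ze^{s-z}f(s)\,ds,\qquad\varphi=j/m .$$

Then $m=E\min(e^{X-z},1)=j+\bar F$ and $m'=-j$. So $0<\varphi<1$, and

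$$\varphi'=(\bar F/m)\,(f/\bar F-\varphi)>0,$$

because $\varphi(z)$ is a weighted average of the hazard rate below $z$.

We have $R=y[(r+p-h)m-p\mu e^{-z}]$. Hence $M_x=qyrm\,k(r,z)$ and $M_w=y\,g(r,z)$, where

$$k=1-b\varphi+\frac br\Big[\frac{p\mu e^{-z}}m-(p-h)\varphi\Big],\qquad g=q(r+p-h)\bar F(z)-(c-h).$$

The ratio $\mu e^{-z}/m=\mu/E\min(e^X,e^z)$ is at least 1 and is decreasing. The bracket is therefore at least $p(1-\varphi)+h\varphi\ge0$. Since $r+p-h>0$, it follows that

$$k_r\le0,\qquad k_z<0,\qquad g_r>0,\qquad g_z<0 .$$

Along the curve $g=0$, the stocking factor increases with $r$, and so $k$ strictly decreases. There is thus at most one critical point. At such a point, $M_{ww}=yg_z<0$ and $M_{xw}=qyrm\,k_z<0$. The determinant of the Hessian is $qy^2r^2m\,(k_rg_z-k_zg_r)>0$. Expected sales are positive. It remains to prove Condition C2(ii), which also supplies the critical point.

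Consider any belief, and let $b_0$ be the essential infimum of $b$ under it. Take $r\ge1$ and $y=r^{-b_0-1/2}$. The event $b\le b_0+1/2$ has positive probability, and on it the stockout probability is bounded away from zero as $r\to\infty$. Expected revenue is therefore at least a positive multiple of $r^{1/2-b_0}$. Expected costs are $O(r^{-b_0})$, so expected profit is positive for large $r$.

By compactness of the set of beliefs, there are a finite set of actions and a number $M_0>0$ such that every belief earns at least $M_0$ from one of these actions. Take the rectangle large enough to contain them.

Finally, $M\le(r-h)E\min(D,y)-(c-h)y$. This bound is at most zero at $r=c$. It is $O(r^{1-\min b})$ as $r\to\infty$, and hence below $M_0$ at a large $r_{\max}$. Given $r_{\max}$, it is also below $M_0$ at a small $y_{\min}$ and at a large $y_{\max}$. No maximizer lies on the boundary. ∎
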